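\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newcommand{\avg}{{\rm avg}}
\newcommand{\ARE}{{\rm ARE}}
\newcommand{\SC}{{\rm SC}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Degree Correlations in Interdependent Security:\\
Global Laws for Attacks and Social Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether assortativity helps or harms a network of agents
that choose their own security investments. We use La's population
game, but derive the risks from an arbitrary mixing matrix, with
infections spreading as a branching process. The infection
probability is smooth and convex, optimal investments are interior,
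and the effectiveness $\chi$ of security measures (the elasticity of
the chosen infection probability with respect to risk) is at most two.

We first prove that rewiring a growing fraction of links to join like
agents never lowers the equilibrium number of attacks, on any network,
if and only if the elasticity of an agent's infections with respect to
indirect attacks is nondecreasing. This covers every constant
$\chi\le1$. No security measure has the opposite effect on every
network, except one for which mixing is irrelevant. The proof rests on
a nonlinear analogue of Karlin's reduction principle.

We then show that social cost can rank networks in the reverse order.
If $\chi$ is nondecreasing in the risk, perfect assortativity minimizes
the equilibrium social cost among all networks with a given degree
distribution when $1/2\le\chi\le1$, and maximizes it when $\chi\ge1$.
The constant $1/2$ is sharp. Thus, for constant $\chi\in[1/2,1)$, the
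network with the most attacks, which is also the worst one for a
planner, has the fewest infections and the smallest price of anarchy.
\end{abstract}

\section{Introduction}

In interdependent security (IDS) \cite{KH}, the protection bought by
one agent changes the risks of the others. Who benefits is determined
by a \emph{dependence graph}. The degrees at the two ends of a link are
typically correlated, positively in social networks and negatively in
many engineered ones \cite{Newman02,Newman03}. It is natural to ask
whether such \emph{assortativity} is good or bad when the agents are
strategic.

La \cite{La} posed this question and proposed an answer: assortativity
raises the number of attacks when security measures are ineffective
($\chi<1$), and lowers it when they are effective ($\chi>1$). That
analysis has two limitations, both acknowledged in \cite{La}. It holds
only near a neutral graph. Also, it represents correlations by an
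exogenous vector of risk multipliers, so the passage from the actual
mixing pattern to the risks is informal.

The following example shows what makes that passage difficult.

\noindent$\diamond$ {\bf Mail servers and their clients:}
Suppose that busy servers, which used to exchange mail with small
clients, begin to exchange it mostly with one another. The servers now
see different risks and adjust their filtering. The clients do the
same, and each adjustment changes the risks of everyone else. The number
of attacks is governed mainly by the servers, which have many links. The
number of infections is governed mainly by the clients, which are
numerous. Neither the direction of these changes nor their agreement is
evident.

\subsection{Summary and main contributions}

We keep the cost function and the attack model of \cite{La}, and compute
the risks from the mixing matrix $P$ of the network. We raise
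assortativity along the \emph{homophily path} $(1-\theta)P+\theta I$,
which may start at any network, including a disassortative one. Under
the regularity conditions of Assumption~\ref{a:p}, we prove the
following.

{\bf S1.} For log-convex infection probabilities, a simple condition
guarantees that a risk measure is nondecreasing along every homophily
path. Under strict log-convexity it is also necessary
(Theorem~\ref{t:general}).

{\bf S2.} We determine exactly when homophily is always bad, and when it
is always good, for the number of attacks (Theorem~\ref{t:ARE}). The
prediction of \cite{La} for constant $\chi<1$ holds globally. The
prediction for $\chi>1$ fails on some networks for every constant
$\chi\in(1,2]$. Whenever homophily is always bad, every stochastically
monotone network lies between the neutral and the perfectly assortative
ones (Theorem~\ref{t:neutral}).

{\bf S3.} For social cost there is a global dichotomy at $\chi=1$, and
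its direction is opposite to the one proposed for attacks. If $\chi$ is
nondecreasing, perfect assortativity is the best mixing pattern when
$1/2\le\chi\le1$ and the worst when $1\le\chi\le2$
(Theorem~\ref{t:SC}). The benefit in the first case is purely strategic:
with frozen investments, homophily never lowers the social cost
(Proposition~\ref{p:planner}).

Section~\ref{s:related} reviews related work. Sections~\ref{s:model}
and~\ref{s:mixing} describe the game and the quantities that we compare.
Preliminary results are in Section~\ref{s:prelim}, main results in
Section~\ref{s:main}, and proofs in Section~\ref{s:proofs}.
Section~\ref{s:num} gives a numerical example, and
Section~\ref{s:concl} concludes.

\section{Related Literature}\label{s:related}

The closest work is \cite{La}, from which we take the game, the average
risk exposure and the exponent $\chi$. Its main theorem compares vectors
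of risk multipliers near the neutral one. We close the model
differently, so our results do not contradict that theorem. They test
the conclusions about assortativity drawn from it. Neutral graphs are
treated in \cite{La2}.

For agents that do not react to risk, Newman \cite{Newman02,Newman03}
studied the effect of mixing on percolation. Bogu\~n\'a et al.\
\cite{BPV} found that the absence of an epidemic threshold in scale-free
networks persists under degree correlations. Izquierdo et al.\
\cite{IIL} studied mixing in SIS diffusion with two types. Bizzotto et
al.\ \cite{BBB} bound the SIR final size over contact matrices with
given row sums. For reciprocal contacts they solve the case of two types
and leave more types open. Our model differs from these, and we allow
any number of types.

In network games, Galeotti et al.\ \cite{GGJVY} show that equilibrium
actions are monotone in degree under suitable affiliation of neighbors'
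degrees. Chaudhuri et al.\ \cite{CJST} study the effect of degree
correlations on actions when best responses are linear. The first step
in our proof of Theorem~\ref{t:neutral} is of this kind. Also for linear
best responses, Sun et al.\ \cite{SZZ} give a sufficient condition for a
rewiring to raise aggregate activity. The linear theory exploits the
fact that, with identical agents, a player's influence on the aggregate
is proportional to its own action. In our game the two can be ordered
differently (Proposition~\ref{p:swap}).

Finally, Karlin \cite{Karlin} proved that, for a stochastic matrix $P$
and a positive diagonal matrix $D$, the spectral radius of
$D((1-\theta)P+\theta I)$ is nondecreasing in $\theta$; see also
\cite{Alt}. Theorem~\ref{t:general} is a counterpart for nonlinear
equilibria. Its proof combines an exponential rescaling, familiar from
the work of Friedland and Karlin \cite{FK}, with a projection onto a
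monotone curve in the spirit of Minty \cite{Minty}. We are not aware of
an earlier result of this type.

\section{Model}\label{s:model}

$\bullet$ {\bf Populations and mixing --}
There are $n$ populations of nonatomic agents. Population $i$ contains a
fraction $f_i>0$ of the agents, all of degree $d_i\ge1$. Different
populations may have the same degree. Let $d_\avg=\sum_if_id_i$ and
$w_i=f_id_i/d_\avg$.

A \emph{mixing matrix} is a stochastic matrix $P$ for which
$Q_{ij}:=w_iP_{ij}$ is symmetric. Here $P_{ij}$ is the probability that
a neighbor of an agent in population $i$ belongs to population $j$. We
say that $i$ and $j$ are \emph{linked} if $P_{ij}>0$. The matrix $P$ is
self-adjoint for $\ip uz:=\sum_iw_iu_iz_i$, and
\begin{equation}\label{e:dir}
\ip u{(I-P)z}=\tfrac12\sum_{i,j}Q_{ij}(u_i-u_j)(z_i-z_j).
\end{equation}

$\bullet$ {\bf Attacks --}
An agent suffers a direct attack with probability $\tau>0$. If it
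invests $a$, each attack infects it with probability $p(a)$, and each
infection costs $L>0$. Every infection sends an indirect attack to each
neighbor with probability $\beta\in(0,1]$. Infections are additive and
confer no immunity, so they form a branching process.

Put $k_i=\beta d_i$. Let $p_i$ be the average infection probability in
population $i$. The expected numbers of infections $x_i$ and of indirect
attacks $s_i$ per agent form the least nonnegative solution of
\begin{equation}\label{e:prop}
x_i=p_i(\tau+s_i),\qquad s_i=k_iy_i,\qquad y=Px .
\end{equation}
These equations replace the risk multipliers and the function $\Theta$
of \cite{La}. A \emph{network} is a choice of $(n,d,f,P,\beta)$, while
$\tau$, $L$ and $p$ are fixed throughout.

$\bullet$ {\bf Costs and equilibria --}
An agent of population $i$ that invests $a$ has cost
$(\tau+s_i)Lp(a)+a$. A single agent does not affect $s_i$.

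\begin{defn}
A Nash equilibrium (NE) is a distribution of investments in each
population such that $x$ is finite and almost every agent minimizes its
cost.
\end{defn}

\begin{assm}\label{a:p}
Investments lie in $[0,\bar a)$, where $\bar a\le\infty$. The function
$p:[0,\bar a)\to(0,1]$ is $C^3$ with $p'<0<p''$, and $p(a),p'(a)\to0$ as
$a\to\bar a$. Moreover, $\tau L|p'(0)|>1$ and $(p')^2\le2pp''$.
\end{assm}

An agent facing $r\ge\tau$ attacks then has a unique optimal investment
$a(r)>0$, given by $rLp'(a)=-1$. Let $p^\star(r)=p(a(r))$. For $s\ge0$
and $r=\tau+s$, define the \emph{effectiveness} of security measures by
\[
\chi(s)=-\frac{r\,(p^\star)'(r)}{p^\star(r)}
=\frac{(p')^2}{p\,p''}\Big|_{a=a(r)}\in(0,2].
\]
On the range of chosen investments, $\chi\le1$ means that $p$ is
log-convex, a property derived in \cite{Bary}, and $\chi\ge1/2$ means
that $1/p$ is convex. The effectiveness is constant for
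\begin{itemize}
\item $p(a)=(\epsilon/(a+\epsilon))^\gamma$, with
$\chi=\gamma/(\gamma+1)$;
\item $p(a)=e^{-\xi a}$, with $\chi=1$;
\item $p(a)=(1-a/\bar a)^b$, $b\ge2$, with $\chi=b/(b-1)$.
\end{itemize}
The first family is used in the numerical studies of \cite{La}.

An optimizing agent that faces $s$ indirect attacks suffers
$H(s):=(\tau+s)p^\star(\tau+s)$ infections. The elasticity of $H$ is
\begin{equation}\label{e:kappa}
\kappa(s):=\frac{sH'(s)}{H(s)}=(1-\chi(s))\frac{s}{\tau+s}.
\end{equation}
The function $\kappa$ is $C^1$, with $\kappa(0)=0$ and $|\kappa|<1$.
Also $H>0$, and $H(s)/s\to0$ as $s\to\infty$.

\section{Risk Measures and Network Mixing}\label{s:mixing}

\subsection{Average risk exposure and social cost}

The NE is unique (Lemma~\ref{l:NE}). For a $C^1$ function $U$ on
$[0,\infty)$, let
\[
W_U(P)=\sum_if_i\,U(s_i),
\]
evaluated at the NE with $d$, $f$ and $\beta$ held fixed. The
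\emph{average risk exposure} of \cite{La} is the number of indirect
attacks per directed link:
\[
\ARE(P)=\frac1{d_\avg}\sum_if_is_i=\beta\sum_iw_ix_i .
\]
The number of infections per agent is $W_H(P)$. The \emph{social cost}
is $\SC(P)=W_V(P)$, where $V(s)$ is the minimum over $a$ of
$(\tau+s)Lp(a)+a$. By the envelope theorem,
\begin{equation}\label{e:V}
V'(s)=LH(s)/(\tau+s).
\end{equation}

\subsection{Increasing assortativity}

The \emph{neutral} mixing matrix is $J$, with $J_{ij}=w_j$. The
\emph{perfectly assortative} one is the identity $I$. The
\emph{homophily path} from $P$ is
\[
P_\theta=(1-\theta)P+\theta I,\qquad 0\le\theta\le1 .
\]
It describes cutting a fraction $\theta$ of the links at random and
pairing the free ends within their own populations. All degrees are
preserved, and Newman's assortativity coefficient changes from $\rho$ to
$(1-\theta)\rho+\theta$.

A finite graph without isolated nodes fits this framework, with one
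population per node and $P$ the transition matrix of the random walk.
Equation~\eqref{e:prop} then describes agents on that graph who take
their risks as given. Comparing $P$ with $I$ amounts to comparing the
graph with a disjoint union of regular graphs that has the same degree
distribution.

\section{Preliminaries}\label{s:prelim}

The first lemma describes the NE and its response to a change in mixing.
We write $\kappa_i=\kappa(s_i)$.

\begin{lemma}\label{l:NE}
Every network has a unique NE. Its vector $x$ is the unique solution of
\begin{equation}\label{e:fp}
x_i=H\big(k_i(Px)_i\big),\qquad i=1,\dots,n,
\end{equation}
and is a $C^1$ function of $(k,P)$. There is a unique vector $v$ with
\begin{equation}\label{e:v}
v_i=U'(s_i)+\kappa_i\frac{x_i}{y_i}(Pv)_i .
\end{equation}
If $\Delta$ is a difference of two mixing matrices, the derivative of
$W_U$ at $P$ in the direction $\Delta$ is
\begin{equation}\label{e:der}
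\beta d_\avg\,\ip v{\Delta x}.
\end{equation}
If $\chi\le1$ and $U'>0$, then $v>0$.
\end{lemma}

The number $v_i$ is the total harm done by one more attack on population
$i$, after all agents have reacted. When $P=I$ it equals $m(s_i)$, where
\[
m(s):=\frac{U'(s)}{1-\kappa(s)} .
\]
In general $v$ need not be ordered like $x$, so \eqref{e:dir} does not
give the sign of \eqref{e:der}. The next inequality does, and it is our
main tool.

\begin{lemma}\label{l:key}
Let $P$ be a mixing matrix, and let $x,v,\mu$ be positive vectors with
$(x_i-x_j)(\mu_i-\mu_j)\ge0$ for all $i,j$. Put
$\eta_i=x_i(Pv)_i-v_i(Px)_i$. If $(v_i-\mu_i)\eta_i\ge0$ for all $i$,
then
\[
\ip v{(I-P)x}\ge0 .
\]
Suppose in addition that $x_i<x_j$ if and only if $\mu_i<\mu_j$, and
that $\eta_i\neq0$ whenever $v_i\ne\mu_i$. Then equality forces
$x_i=x_j$ for all linked $i,j$.
\end{lemma}

Our converses use networks with $n=2$, $w=(\frac12,\frac12)$ and
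$P=(1-\rho)J+\rho I$, where $-1\le\rho\le1$. We call them \emph{test
networks}. As $\rho$ increases, they follow a homophily path.

\begin{lemma}\label{l:test}
(i) Let $s_1,s_2>0$. If $(H(s_1)-H(s_2))(m(s_1)-m(s_2))$ is nonzero, it
has the sign of $\partial W_U/\partial\rho$ at $\rho=1$ on some test
network.

(ii) Let $s>0$ and $\rho\in[-1,1]$. If
\begin{equation}\label{e:test}
\kappa(s)\big[s\kappa'(s)+(1-\rho)\kappa(s)^2\big]
\end{equation}
is nonzero, it has the sign of $\partial\ARE/\partial\rho$ at $\rho$ on
some test network.
\end{lemma}

\section{Main Analytical Results}\label{s:main}

\subsection{The number of attacks}

\begin{theorem}\label{t:general}
Suppose that $\chi\le1$ and $U'\ge0$. If $m=U'/(1-\kappa)$ is
nondecreasing, then $W_U(P_\theta)$ is nondecreasing in
$\theta\in[0,1]$ on every network.

If $\chi<1$ everywhere, the converse holds. If, in addition, $m$ is
strictly increasing, then $W_U(P_\theta)$ is strictly increasing
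whenever $P$ links two populations of different degrees.
\end{theorem}

The theorem places no restriction on the initial network, the number of
populations or the spread of degrees. For the ARE we can classify all
security measures, without assuming log-convexity.

\begin{theorem}\label{t:ARE}
(a) $\ARE(P_\theta)$ is nondecreasing in $\theta$ on every network if
and only if $\kappa$ is nondecreasing. In that case, so is
$W_U(P_\theta)$ for every nondecreasing convex $U$.

(b) $\ARE(P_\theta)$ is nonincreasing in $\theta$ on every network if
and only if $\chi\equiv1$. In that case the NE does not depend on $P$.
\end{theorem}

In case (a), homophily increases the whole distribution of attacks in
the increasing convex order, and $I$ has the most attacks among all
mixing matrices.

We can also compare with the neutral network. Number the populations so
that $d_1\le\dots\le d_n$. Call $P$ \emph{stochastically monotone} if
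$Pz$ is a nondecreasing vector whenever $z$ is. This says that agents of
larger degree have stochastically larger neighbors.

\begin{theorem}\label{t:neutral}
If $\kappa$ is nondecreasing and $P$ is stochastically monotone, then
\[
W_U(J)\le W_U(P)\le W_U(I)
\]
for every nondecreasing convex $U$.
\end{theorem}

One might hope that every assortative change raises the ARE. An
\emph{assortative swap} replaces some links between two populations of
different degrees by links inside each of them. It raises Newman's
coefficient, and it raises $Q$ in the concordance order. The next result
shows that neither of these can replace the homophily path in
Theorem~\ref{t:ARE}.

\begin{prop}\label{p:swap}
For every constant $\chi<1$, there is a network with four degrees on
which an assortative swap strictly lowers the ARE. The mixing matrix is
stochastically monotone before and after the swap.
\end{prop}

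\subsection{Social cost}

\begin{theorem}\label{t:SC}
Suppose that $\chi$ is nondecreasing.

(a) If $1/2\le\chi\le1$, then $\SC(I)\le\SC(P)$ on every network.

(b) If $\chi\ge1$, then $\SC(I)\ge\SC(P)$ on every network.

(c) If $\chi$ is a constant smaller than $1/2$, each of these two
inequalities fails on some network.

In (a) and (b), the inequality is strict if $\chi$ never equals $1$ and
$P$ links two populations of different degrees.
\end{theorem}

Let $\OPT(P)$ be the infimum of the average cost over all distributions
of investments, with risks given by \eqref{e:prop}. The \emph{price of
anarchy} is $\SC(P)/\OPT(P)$.

\begin{prop}\label{p:planner}
For fixed investments, the average cost is nondecreasing along every
homophily path. Hence so is $\OPT$. In case (a) of Theorem~\ref{t:SC},
\[
\OPT(P)\le\OPT(I)\le\SC(I)\le\SC(P)
\]
on every network, so $I$ minimizes the price of anarchy.
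\end{prop}

\subsection{Case study: constant effectiveness}

Let $\chi$ be constant, so that $H(s)=\nu(\tau+s)^{1-\chi}$ for some
$\nu>0$. If $\chi\ne1$, then \eqref{e:V} shows that $V-LH/(1-\chi)$ is
constant. Theorem~\ref{t:SC} therefore also ranks the numbers of
infections. Table~\ref{tab:const} collects the conclusions.

\begin{table}[h]
\centering
\caption{Constant effectiveness. ``Depends'' means that neither
direction holds on all networks.}\label{tab:const}
\begin{tabular}{l|lll}
\hline
$\chi$ & ARE along $P_\theta$ & Social cost at $I$ & Infections at $I$\\
\hline
$(0,1/2)$ & nondecreasing & depends & depends\\
$[1/2,1)$ & nondecreasing & smallest & fewest\\
$1$ & constant & same for all $P$ & same for all $P$\\
$(1,2]$ & depends & largest & fewest\\
\hline
\end{tabular}
\end{table}

{\bf Case 1: Effective security measures, $\chi>1$.}
The expression \eqref{e:test} has the sign of
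$\tau-(\chi-1)(1-\rho)s$. On the nearly regular test networks behind
Lemma~\ref{l:test}(ii), the decrease predicted in \cite{La} thus occurs
at $\rho=0$ when $(\chi-1)s>\tau$. It is reversed when
$(\chi-1)s<\tau$, and also near $\rho=1$.

{\bf Case 2: Ineffective security measures, $\chi<1$.}
Here $\kappa$ is strictly increasing, and the prediction of \cite{La}
holds along every homophily path. However, for the family
$p(a)=(\epsilon/(a+\epsilon))^\gamma$ with $\gamma\ge1$, the network with
the most attacks has the fewest infections and the lowest social cost.

With heavy-tailed degrees, the effect on attacks can be unbounded even
for very weak homophily.

\begin{coro}\label{c:tail}
Let $\chi<1$ be constant, and let $f_d\propto d^{-b}$ on
$\{1,\dots,D_{\max}\}$, with $b>2$ and $\beta$ fixed. Let
$D_{\max}\to\infty$.

(a) $\ARE(J)$ stays bounded if and only if $b>3-\chi$.

(b) If $b>1+1/\chi$, the ARE is bounded uniformly over all mixing
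matrices. Otherwise $\ARE(P_\theta)\to\infty$ for every fixed
$\theta>0$, uniformly in $P$.
\end{coro}

Since $3-\chi<1+1/\chi$, there is a range of exponents in which the
neutral ARE is bounded but any fixed amount of homophily makes it
diverge. For $\chi=1/2$, this range is $2.5<b\le3$.

\section{Proofs of Main Results}\label{s:proofs}

\subsection{A proof of Lemma~\ref{l:NE}}

At an NE, almost every agent in population $i$ invests $a(\tau+s_i)$,
which gives \eqref{e:fp}. Conversely, let $x$ solve \eqref{e:fp}, and put
$p_i=p^\star(\tau+s_i)$. Then $x>0$ and $\diag(p_ik_i)Px<x$. So this
nonnegative matrix has spectral radius less than one, and $x$ is the
only finite solution of \eqref{e:prop}. Hence $x$ comes from an NE.

Since $H(s)/s\to0$, the right-hand side of \eqref{e:fp} maps a
sufficiently large box $[0,R]^n$ into itself. Brouwer's theorem gives a
solution. Suppose that $x\ne x'$ are solutions, and let
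$\ell=\max_i|\log(x_i/x_i')|$. Then $|\log(s_i/s'_i)|\le\ell$ for all
$i$. As $|\kappa|<1$, we get $|\log(x_i/x_i')|<\ell$ for all $i$, a
contradiction.

The Jacobian of the right-hand side of \eqref{e:fp} is $KP$, where
$K=\diag(\kappa_ix_i/y_i)$. We have $(|K|Px)_i=|\kappa_i|x_i<x_i$, so
$KP$ has spectral radius less than one. The implicit function theorem
gives the $C^1$ dependence. With $c_i=U'(s_i)$, the solution of
\eqref{e:v} is $v=\sum_{l\ge0}(KP)^lc$, which is positive if $K\ge0$ and
$c>0$.

Differentiating in the direction $\Delta$ gives $\dot x=K\dot y$ and
$\dot y=\Delta x+PK\dot y$. Since $f_ik_i=\beta d_\avg w_i$, the
derivative of $W_U$ is $\beta d_\avg\ip c{\dot y}$. Finally,
\[
\ip c{\dot y}=\ip c{(I-PK)^{-1}\Delta x}=\ip v{\Delta x},
\]
because $P$ and $K$ are self-adjoint.

\subsection{A proof of Lemma~\ref{l:key}}

The points $(x_i,\mu_i)$ form a chain in the coordinatewise order. Let
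$\Gamma$ be the polygonal line that starts at the origin, visits these
points in order, and then continues in the direction $(1,1)$. Along
$\Gamma$, both coordinates are nondecreasing, and their product
increases strictly and continuously from $0$ to $\infty$. So for each
$i$ there is a unique point $(\hat x_i,\hat v_i)\in\Gamma$ with
$\hat x_i\hat v_i=x_iv_i$. Write
\[
\hat x_i=x_ie^{g_i},\qquad \hat v_i=v_ie^{-g_i}.
\]

If $v_i\ge\mu_i$, this point lies at or beyond $(x_i,\mu_i)$ on $\Gamma$,
so $g_i\ge0$. If $v_i\le\mu_i$, then $g_i\le0$ in the same way.
Therefore $g_i\eta_i\ge0$ for all $i$.

The vectors $\hat x$ and $\hat v$ are similarly ordered. By
\eqref{e:dir} and the inequality $e^t\ge1+t$,
\begin{align*}
\ip vx=\ip{\hat v}{\hat x}&\ge\ip{\hat v}{P\hat x}
=\sum_{i,j}Q_{ij}v_ix_je^{g_j-g_i}\\
&\ge\sum_{i,j}Q_{ij}v_ix_j(1+g_j-g_i)\\
&=\ip v{Px}+\sum_iw_ig_i\eta_i\ \ge\ \ip v{Px}.
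\end{align*}
This is the first claim.

Under the additional hypotheses, both coordinates increase strictly
along $\Gamma$. Hence $g_i\eta_i>0$ whenever $v_i\ne\mu_i$, and equality
forces $v=\mu$. Equation~\eqref{e:dir} then gives $x_i=x_j$ for all
linked $i,j$.

\subsection{A proof of Lemma~\ref{l:test}}

We use the following construction. Given $w$, $P$ and positive numbers
$s_i$, set
\begin{equation}\label{e:construct}
x_i=H(s_i),\qquad k_i=s_i/(Px)_i .
\end{equation}
Then $x$ solves \eqref{e:fp} for this $k$. A strict sign of
$\ip v{\Delta x}$ persists under small changes of $k$, so we may take
$k$ rational. It is then realized by a network: let $1/\beta$ be a
common denominator, $d_i=k_i/\beta$ and $f_i\propto w_i/d_i$.

On a test network, \eqref{e:der} shows that $\partial W_U/\partial\rho$
has the sign of
\[
\ip v{(I-J)x}=\tfrac14(x_1-x_2)(v_1-v_2).
\]
At $\rho=1$ we have $v_i=m(s_i)$, which proves (i).

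For (ii), take $U(s)=s$, $s_1=se^{\varepsilon}$ and
$s_2=se^{-\varepsilon}$ in \eqref{e:construct}. Write $\kappa=\kappa(s)$,
and let dots denote derivatives at $\varepsilon=0$. At that point
$v_1=v_2=1/(1-\kappa)$. By symmetry, $\dot v_2=-\dot v_1$, so the
derivative of $(Pv)_1$ is $\rho\dot v_1$. The logarithmic derivatives of
$x_1$ and $y_1$ are $\kappa$ and $\rho\kappa$. Differentiating
\eqref{e:v} gives
\[
(1-\rho\kappa)\,\dot v_1
=\frac{s\kappa'(s)+(1-\rho)\kappa^2}{1-\kappa}.
\]
Moreover,
$\frac14(x_1-x_2)(v_1-v_2)=H(s)\kappa\dot v_1\varepsilon^2
+o(\varepsilon^2)$. Since $|\kappa|<1$, this has the sign of
\eqref{e:test} for small $\varepsilon>0$.

\subsection{A proof of Theorem~\ref{t:general}}

Adding $\varepsilon\int_0^s(1-\kappa)$ to $U$ adds $\varepsilon$ to $m$.
Letting $\varepsilon\to0$, we see that it suffices to treat $U'>0$.

Fix $\theta<1$, and let $x,y,s,v$ be the vectors of Lemma~\ref{l:NE} for
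$P_\theta$. They are positive. Put $\mu_i=m(s_i)$. Since $H$ and $m$ are
nondecreasing, $x$ and $\mu$ are similarly ordered. Substituting
$U'(s_i)=(1-\kappa_i)\mu_i$ in \eqref{e:v} gives
\begin{equation}\label{e:sign}
(1-\kappa_i)\,y_i\,(v_i-\mu_i)=\kappa_i\eta_i,
\end{equation}
where $\eta_i=x_i(P_\theta v)_i-v_i(P_\theta x)_i$. If $\kappa_i=0$, then
$v_i=\mu_i$. Otherwise $0<\kappa_i<1$, and $\eta_i$ has the sign of
$v_i-\mu_i$. Thus Lemma~\ref{l:key} applies to $P_\theta$. Since
$I-P_\theta=(1-\theta)(I-P)$, equation~\eqref{e:der} yields
\[
\frac{d}{d\theta}W_U(P_\theta)
=\frac{\beta d_\avg}{1-\theta}\,\ip v{(I-P_\theta)x}\ge0 .
\]

Now let $\chi<1$, so that $H$ is strictly increasing. The converse
follows from Lemma~\ref{l:test}(i). If $m$ is strictly increasing, then
$U'>0$ on $(0,\infty)$, and the additional hypotheses of
Lemma~\ref{l:key} hold by \eqref{e:sign}. A zero derivative then forces
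$x_i=x_j$, and hence $s_i=s_j$, for all linked $i,j$. In that case $y=x$,
so $k_i=s_i/x_i$ takes equal values on linked populations. This proves
the strict statement.

\subsection{A proof of Theorem~\ref{t:ARE}}

(a) If $\kappa$ is nondecreasing, then $\kappa\ge\kappa(0)=0$, so
$\chi\le1$. For nondecreasing convex $U$, the function $m$ is a product
of two nonnegative nondecreasing functions, and
Theorem~\ref{t:general} applies.

Conversely, suppose that the ARE is nondecreasing along all homophily
paths. Then \eqref{e:test} is nonnegative for all $s$ and $\rho$. Taking
$\rho=0$ shows that $s\kappa'\le-\kappa^2$ wherever $\kappa<0$. If
$\kappa(s_0)<0$, it follows that $s\kappa'(s)\le-\kappa(s_0)^2$ for all
$s\ge s_0$. Then $\kappa\to-\infty$, contradicting $|\kappa|<1$. Hence
$\kappa\ge0$. Taking $\rho=1$ shows that $\kappa^2$ is nondecreasing,
and therefore so is $\kappa$.

(b) If the ARE is nonincreasing along all homophily paths, then
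\eqref{e:test} with $\rho=1$ shows that $\kappa^2$ is nonincreasing. As
$\kappa(0)=0$, we get $\kappa\equiv0$, that is, $\chi\equiv1$.
Conversely, if $\chi\equiv1$, then $H$ is constant and $s_i=k_iH(0)$ for
every $P$.

\subsection{A proof of Theorem~\ref{t:neutral}}

The upper bound is part of Theorem~\ref{t:ARE}(a). For the lower bound,
note that $H$ is nondecreasing, so the map in \eqref{e:fp} preserves the
convex set of nondecreasing vectors in $[0,R]^n$. By Brouwer's theorem
and uniqueness, $x$ and $y=Px$ are nondecreasing. Then \eqref{e:dir}
gives
\begin{equation}\label{e:ratio}
\sum_iw_i\frac{x_i}{y_i}\le\sum_iw_i\frac{(Px)_i}{y_i}=1 .
\end{equation}

Let $\bar y=\sum_iw_iy_i=\sum_iw_ix_i$. Let $l$ be the first index with
$y_l\ge\bar y$, and put $\kappa_*=\kappa(k_l\bar y)\in[0,1)$. For
$i\ge l$, we have $\kappa\ge\kappa_*$ on $[k_i\bar y,k_iy_i]$. For $i<l$,
we have $\kappa\le\kappa_*$ on $[k_iy_i,k_i\bar y]$. In both cases,
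\[
H(k_i\bar y)\le x_i\Big(\frac{\bar y}{y_i}\Big)^{\kappa_*}
\le x_i\Big(1-\kappa_*+\kappa_*\frac{\bar y}{y_i}\Big).
\]
Together with \eqref{e:ratio}, this gives
$\sum_iw_iH(k_i\bar y)\le\bar y$.

Under $J$, all $y_i$ equal the solution $y^0$ of
$\sum_iw_iH(k_it)/t=1$. The left-hand side is strictly decreasing in
$t$, so $y^0\le\bar y$. By convexity of $U$, and then by Chebyshev's
inequality for similarly ordered sequences,
\begin{align*}
\frac{W_U(P)-W_U(J)}{\beta d_\avg}
&\ge\sum_iw_iU'(k_iy^0)(y_i-y^0)\\
&\ge(\bar y-y^0)\sum_iw_iU'(k_iy^0)\ge0 .
\end{align*}

\subsection{A proof of Proposition~\ref{p:swap}}

Let $\alpha=1-\chi$ and $w_i=1/4$. Let $P^0$ be block diagonal, with
blocks $\{1,2\}$ and $\{3,4\}$ whose entries all equal $1/2$. Apply
\eqref{e:construct} with $s=t(1,2,M,2M)$, where $M^\chi>2$. Clearly
$k_1<k_2$, $k_3<k_4$ and $x_2<x_3$. As $t\to\infty$, we have
$k_3/k_2\to M^\chi/2>1$, so the degrees are increasing for large $t$.

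Take $U(s)=s$. By \eqref{e:v}, $v_i=1+K_{ii}/(1-\bar K)$, where $\bar K$
is the average of the two diagonal entries of $K$ in the block of $i$.
As $t\to\infty$, $\bar K\to\alpha$ in both blocks, while
\[
K_{22}\to\frac{2^{1+\alpha}\alpha}{1+2^\alpha},\qquad
K_{33}\to\frac{2\alpha}{1+2^\alpha}.
\]
Hence $v_2>v_3$ for large $t$. The swap between populations $2$ and $3$
is the direction with $\Delta_{22}=\Delta_{33}=1$,
$\Delta_{23}=\Delta_{32}=-1$ and all other entries zero. It satisfies
\[
\ip v{\Delta x}=\tfrac14(v_2-v_3)(x_2-x_3)<0 .
\]

To make the swap feasible, let $P^1_{ij}=(1+z_iz_j)/4$ with
$z=(-3,-1,1,3)/4$. This is a positive mixing matrix, and its tail sums
$\sum_{j\ge l}P^1_{ij}$, $l=2,3,4$, are strictly increasing in $i$. For
small $\varepsilon>0$, the strict inequality above persists at
$P=(1-\varepsilon)P^0+\varepsilon P^1$. Both $P$ and $P+h\Delta$ are
stochastically monotone mixing matrices for small $h>0$, and the latter
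has the smaller ARE.

\subsection{A proof of Theorem~\ref{t:SC}}

Measure $s$ in units of $\tau$ and $x$ in units of $H(0)$, and rescale
$k$ accordingly. After an increasing affine change of $V$, we have
\[
H(0)=1,\quad H'=\frac{(1-\chi)H}{1+t},\quad
V(0)=0,\quad V'=\frac{H}{1+t}.
\]
The function $V$ is concave, since $V'$ is proportional to $p^\star$.
The function $\delta(t)=t/H(t)$ is an increasing bijection of
$[0,\infty)$, and
\[
\varphi(t):=\frac{\delta'(t)}{V'(t)}=\frac{1+t\chi(t)}{H(t)^2}.
\]
Put $G=V\circ\delta^{-1}$. Under $I$, population $i$ faces
$\delta^{-1}(k_i)$ indirect attacks and has cost $G(k_i)$. Under $P$, we
have $k_i=s_i/y_i$. Since $f_i\propto w_i/k_i$, the difference
$\SC(P)-\SC(I)$ is a positive multiple of
\[
S:=\sum_iw_iF(s_i,y_i),\quad
F(s,y):=\frac ys\Big(V(s)-G\Big(\frac sy\Big)\Big).
\]

As at the end of the proof of Theorem~\ref{t:general}, if $P$ links two
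different degrees, then $s_i\ne s_j$ for some linked pair. This will
give the strict inequalities.

\smallskip\noindent\emph{Proof of (a).}
Here $H$ is nondecreasing, so $x_i,y_i\ge1$. We bound $F(s,\cdot)$ from
below by a concave function, and then pair the two ends of each link.

\emph{Step 1: A lower bound on $F$.}
Write $2\varphi=B+H^{-2}$, where
\[
B(t)=\frac{1+t}{H(t)^2}\Big(1+(2\chi(t)-1)\frac t{1+t}\Big).
\]
Both factors are nondecreasing, because $\chi\ge1/2$ and $\chi$ is
nondecreasing. So $B$ is nondecreasing and $B\ge B(0)=1$.

Fix $s>0$ and $y\ge1$. Let $x=H(s)$ and $\sigma=\delta^{-1}(s/y)$, and
define
\[
N(s,y)=xB(s)+1-\frac{x-1}{y}\ \ge2 .
\]
We claim that
\begin{equation}\label{e:F}
F(s,y)\ge\frac{2(y-x)}{N(s,y)} .
\end{equation}
If $y=x$, both sides vanish. Otherwise, let $\bar\varphi$ be the average
of $\varphi$ between $\sigma$ and $s$ with respect to $dV$. Then
$\delta(s)-\delta(\sigma)=\bar\varphi\,(V(s)-V(\sigma))$, so
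\begin{equation}\label{e:Fexact}
F(s,y)=\frac{y-x}{x\bar\varphi}.
\end{equation}

Since $dH/dV=1-\chi$ is nonincreasing, $H$ is a concave function of $V$.
Its chord
\[
\tilde H(t)=1+(x-1)V(t)/V(s)
\]
satisfies $\tilde H\le H$ on $[0,s]$ and $\tilde H\ge H$ on $[s,\infty)$.
The $dV$-average of $\tilde H^{-2}$ between $\sigma$ and $s$ is
$1/(x\tilde H(\sigma))$.

Suppose that $y>x$, so that $\sigma<s$. Then
\[
2x\bar\varphi\le xB(s)+1/\tilde H(\sigma).
\]
Concavity of $V$ gives $V(\sigma)/V(s)\ge\sigma/s$, and hence
\[
1-\frac1{\tilde H(\sigma)}
=\frac{(x-1)V(\sigma)}{V(s)\tilde H(\sigma)}
\ge\frac{(x-1)\sigma}{sH(\sigma)}=\frac{x-1}y .
\]
Thus $2x\bar\varphi\le N(s,y)$. If $y<x$, then $\sigma>s$, each of these
inequalities is reversed, and $2x\bar\varphi\ge N(s,y)$. In both cases
\eqref{e:Fexact} implies \eqref{e:F}.

\emph{Step 2: Concavity.}
Let $A=xB(s)+1$ and $\zeta=(x-1)/A\in[0,1)$. The right-hand side of
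\eqref{e:F} is
\[
\frac2A\cdot\frac{y(y-x)}{y-\zeta}
=\frac2A\Big(y+\zeta-x-\frac{\zeta(x-\zeta)}{y-\zeta}\Big),
\]
which is concave in $y\ge1$. Since $y_i=\sum_jP_{ij}x_j$, Jensen's
inequality and the symmetry of $Q$ give
\begin{equation}\label{e:pair}
S\ge\sum_{i,j}Q_{ij}(x_j-x_i)
\Big(\frac1{N(s_i,x_j)}-\frac1{N(s_j,x_i)}\Big).
\end{equation}

\emph{Step 3: Each term is nonnegative.}
By symmetry, let $s_j\ge s_i$. Then $x_j\ge x_i$ and
$x_jB(s_j)-x_iB(s_i)\ge x_j-x_i$. Therefore
\begin{align*}
&N(s_j,x_i)-N(s_i,x_j)\\
&\qquad\ge x_j-x_i-\frac{x_j-1}{x_i}+\frac{x_i-1}{x_j}\\
&\qquad=\frac{(x_j-x_i)(x_i-1)(x_j-1)}{x_ix_j}\ge0 .
\end{align*}
So $S\ge0$. If $\chi<1$ and $s_j>s_i$, then $x_j>x_i>1$, and the
corresponding term of \eqref{e:pair} is positive when $Q_{ij}>0$.

\smallskip\noindent\emph{Proof of (b).}
Now $1\le\chi\le2$. So $H$ is nonincreasing, $H\le1$, and $(1+t)H(t)$ is
nondecreasing.

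\emph{Step 1: The function $(1+k)G'(k)$ is nonincreasing.}
At $k=\delta(t)$ we have $G'(k)=1/\varphi(t)$, so
\[
(1+k)G'(k)=\frac{H(H+t)}{1+t}\cdot\frac{1+t}{1+t\chi}.
\]
The second factor is the reciprocal of $1+(\chi-1)t/(1+t)$, and is
therefore nonincreasing. Since $H'\le0$, the logarithmic derivative of
the first factor is at most
\[
\frac1{H+t}-\frac\chi{1+t}.
\]
This is nonpositive. Indeed,
\[
1-H(t)=\int_0^t\frac{(\chi(u)-1)H(u)}{1+u}\,du\le(\chi(t)-1)t,
\]
so $\chi(H+t)\ge H+t\chi\ge1+t$.

\emph{Step 2: Pairing.}
By Step 1, $G$ is concave, so $F(s,y)$ is convex in $y$. Jensen's
inequality gives
\[
S\le\tfrac12\sum_{i,j}Q_{ij}\big(F(s_i,x_j)+F(s_j,x_i)\big).
\]
Let $s_j\ge s_i$, so that $x_j\le x_i\le1$. Using
$V(s_i)=G(s_i/x_i)$ and $V(s_j)=G(s_j/x_j)$, we find
\begin{multline*}
F(s_i,x_j)+F(s_j,x_i)\\
=\int_{1/x_i}^{1/x_j}\big(x_iG'(s_ju)-x_jG'(s_iu)\big)\,du .
\end{multline*}
For $u\ge1$, Step 1 and the monotonicity of $(1+t)H(t)$ yield
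\[
\frac{G'(s_iu)}{G'(s_ju)}\ge\frac{1+s_ju}{1+s_iu}
\ge\frac{1+s_j}{1+s_i}\ge\frac{x_i}{x_j}.
\]
Hence the integrand is nonpositive, and $S\le0$. If $\chi>1$ and
$s_j>s_i$, the interval of integration is nontrivial, and the middle
inequality is strict for $u>1$. So the integral is negative.

\smallskip\noindent\emph{Proof of (c).}
For $U=V$ we have $m(t)=(1+t)^{1-\chi}/(1+\chi t)$, whose derivative has
the sign of $1-2\chi-\chi^2t$. If $\chi<1/2$, then $m$ first increases
and then decreases, while $H$ is strictly increasing. By
Lemma~\ref{l:test}(i), $\partial\SC/\partial\rho$ at $\rho=1$ is
positive on one test network and negative on another.

\subsection{A proof of Proposition~\ref{p:planner}}

Fix the investments. Put $D=\diag(1/(p_ik_i))$ and $h_i=1/k_i$. The
solution of \eqref{e:prop} for $P_\theta$ is finite if and only if
$D^{-1}P_\theta$ has spectral radius less than one. This matrix is
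nonnegative and similar to the self-adjoint matrix
$D^{-1/2}P_\theta D^{-1/2}$. So the condition is that $D-P_\theta$ be
positive definite. In that case $x=\tau(D-P_\theta)^{-1}h$, and
\[
\sum_if_ix_i=\tau\beta d_\avg\,\ip h{(D-P_\theta)^{-1}h}.
\]
By \eqref{e:dir}, $I-P$ is positive semidefinite. Thus $D-P_\theta$
decreases with $\theta$ in the semidefinite order, and $\sum_if_ix_i$ is
nondecreasing in $\theta$, with the value $\infty$ allowed.

The average cost is $L\sum_if_ix_i$ plus the average investment, so it
is nondecreasing too. Taking the infimum over investments and applying
Theorem~\ref{t:SC}(a) completes the proof.

\subsection{A proof of Corollary~\ref{c:tail}}

Let $\alpha=1-\chi$ and $M_q=\sum_iw_ik_i^q$. Since $b>2$, the moment
$M_q$ stays bounded if $b>2+q$, and tends to infinity otherwise.

Under $J$, the common value $y^0$ of the $y_i$ satisfies
\[
\nu M_\alpha(y^0)^\alpha\le y^0\le\nu\tau^\alpha+\nu M_\alpha(y^0)^\alpha .
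\]
So $\ARE(J)=\beta y^0$ is bounded if and only if $M_\alpha$ is. This
gives (a).

Under $P_\theta$, we have $x_i\ge\nu(\theta k_ix_i)^\alpha$, so
$x_i\ge\nu^{1/\chi}(\theta k_i)^{\alpha/\chi}$. Under $I$, we have
$x_i\le\nu\tau^\alpha+\nu(k_ix_i)^\alpha$, so
$x_i\le C(1+k_i^{\alpha/\chi})$ with $C=C(\nu,\tau,\chi)$. By
Theorem~\ref{t:ARE}(a),
\[
\beta\nu^{1/\chi}\theta^{\alpha/\chi}M_{\alpha/\chi}
\le\ARE(P_\theta)\le\beta C(1+M_{\alpha/\chi}).
\]
Since $2+\alpha/\chi=1+1/\chi$, this gives (b).

\section{Numerical Results}\label{s:num}

The following example can be checked by hand. Let $p(a)=1/(1+a)$,
$\tau=\beta=1$ and $L=4$. Then $\chi=1/2$, $H(s)=\sqrt{1+s}/2$ and
$V=8H-1$. Let $90\%$ of the agents have degree $1$ and $10\%$ have
degree $9$. This is a test network, and at $\rho=-1$ it is a union of
stars. Table~\ref{tab:num} lists three equilibria.

\begin{table}[h]
\centering
\caption{Equilibria for degrees $1$ and $9$.}\label{tab:num}
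\begin{tabular}{r|ccccc}
\hline
$\rho$ & $x_1$ & $x_2$ & ARE & Infections & Social cost\\
\hline
$-1$ & 0.777 & 1.413 & 1.095 & 0.840 & 5.723\\
$0$ & 0.750 & 1.750 & 1.250 & 0.850 & 5.800\\
$1$ & 0.640 & 2.356 & 1.498 & 0.812 & 5.496\\
\hline
\end{tabular}
\end{table}

The ARE increases with $\rho$, as Theorem~\ref{t:ARE} requires. Perfect
assortativity has the lowest social cost, as Theorem~\ref{t:SC}
requires. The social cost is largest in the middle row, so
Theorem~\ref{t:SC}(a) cannot be strengthened to monotonicity along
homophily paths.

\section{Conclusion}\label{s:concl}

We gave a global answer to the question of whether assortativity is good
or bad in an IDS population game with explicit mixing. Homophily never
lowers the number of attacks exactly when the elasticity $\kappa$ is
nondecreasing, and it cannot be uniformly beneficial unless mixing is
irrelevant. For constant effectiveness in $[1/2,2]$, perfect
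assortativity nevertheless minimizes the number of infections. It
minimizes the social cost if $\chi<1$ and maximizes it if $\chi>1$. The
number of attacks and the cost borne by the agents can therefore give
opposite recommendations.

Our results rely on additive infections and a common security
technology. Models with immunity, and the identification of the mixing
matrix with the fewest attacks, remain open.

\end{document}
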